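# Geometric Convergence in Games with Arbitrarily Timed Feedback Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent learning when gradient feedback is lost at arbitrary times, and ask which loss patterns still allow play to reach Nash equilibrium at a geometric rate. We answer this for strongly variationally stable games. Call an interval of rounds an *epoch* if every agent receives a gradient during it. Geometric convergence is possible if and only if the first $n$ rounds contain $\Omega(n)$ disjoint epochs. A single algorithm attains it on all such patterns, almost surely and in the last iterate. Its agents share a clock and a random seed, but they exchange no messages and know no parameter of the game or of the losses. On every other pattern, even a centralized algorithm that knows the losses in advance fails. As a consequence, receiving feedback with long-run frequencies $p_1,\dots,p_N$ guarantees geometric convergence exactly when $\sum_i(1-p_i)<1$.

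## 1 Introduction

Zhou, Mertikopoulos, Athey, Bambos, Glynn and Ye [1] consider a repeated game in which agent $i$ receives its gradient with probability $p_i$. They prove that reweighted online gradient descent converges to Nash equilibrium in variationally stable games. Only the marginals $p_i$ enter their result, and the losses may be correlated across agents in any way. Across time, however, the losses must be independent.

This suggests a question. *If the losses may also be correlated across time in any way, what do the frequencies $p_i$ still guarantee?* We ask it for strongly stable games, where learning without losses converges geometrically.

The difficulty is that an agent does not know when the others are cut off. A frequency constraint permits outages of all lengths, up to a constant fraction of the elapsed time. Meanwhile, the agents who still receive gradients keep moving, and they may undo the progress made so far.

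### 1.1 Related Work

Existing results avoid this difficulty in three ways.

**First**, the losses may be i.i.d. over time. This is the setting of [1], which gives no rate. It is also the setting of Liu et al. [2], who obtain a polynomial rate from bandit feedback in strongly monotone games.

**Second**, the agents may be weakly coupled. Under diagonal dominance, asynchronous iterations contract a weighted maximum norm in every epoch, whatever the schedule [3, 4]. We take the notion of an epoch from this literature. Wang et al. [5] analyze gradient play under such a condition, with bounded gaps between updates. They also show that without the condition, asynchrony can destabilize convergent dynamics.

**Third**, the missing information may be recoverable. In delay models the gradients eventually arrive, and geometric rates are known in some cases [6]. Feng and Hu [7] obtain geometric rates under attacks of limited frequency and duration, for agents that exchange messages. Interactive coding [8] also presupposes a channel between the parties. In a game, one agent's actions may have no effect on what another observes.

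We know of no earlier geometric rate for non-communicating agents in general strongly monotone games under frequency constraints alone, and of no characterization of the patterns that permit one.

### 1.2 Our Contributions

We prove that linear growth of the number of epochs is sufficient for geometric convergence (Theorem 4.4) and necessary for it (Theorem 4.5). This gives the threshold $\sum_i(1-p_i)=1$ (Corollary 4.6). Two agents who each receive 51% of their gradients can converge geometrically, however the losses are timed. At 49%, some timings limit every algorithm to an expected $O(\log^2 n)$ correct digits after $n$ rounds.

We then remove all knowledge of the parameters (Theorem 5.1). The resulting algorithm converges geometrically on every pattern on which any algorithm can guarantee this.

The upper bound rests on two lemmas. Agents who never communicate can jointly find a profile nearly as good as the better of two given profiles (Lemma 3.2). A random graph of bounded indegree links almost all of their successful computations into one chain (Lemma 4.1).

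Several ingredients are borrowed:

- Our replay procedure adapts the stored-transcript technique of self-stabilization [9].
- Extragradient and residual error bounds are classical [10, 11].
- Lemma 4.1 concerns depth-robust graphs [12]. Bounded indegree is impossible there if the deletions depend on the graph [13]. Random long edges appear in [14], and oblivious deletions are exploited in [15].
- The lower bound is a form of pointer chasing [16].
- Changing behavior only after evidence of failure follows the spirit of [17].

All proofs are in the appendix.

## 2 Problem setup

### 2.1 Strongly Stable Games

There are $N\ge2$ agents. Agent $i$ has a compact convex action set $\mathcal A_i\subset\mathbb R^{d_i}$ and a reward $r_i$ on $\mathcal A=\prod_i\mathcal A_i$. Write $v_i=\nabla_{a_i}r_i$ and $v=(v_1,\dots,v_N)$. Norms and projections $\Pi$ are Euclidean, and $D$ bounds the diameter of $\mathcal A$.

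**Definition 2.1** (see [18]). The game is *strongly stable* with constants $0<\mu\le L$ if $v$ is $L$-Lipschitz and some Nash equilibrium $a^*$ satisfies
$$\langle v(a),a^*-a\rangle\ge\mu\|a-a^*\|^2\qquad\text{for all }a\in\mathcal A.\tag{2.1}$$

The equilibrium is then unique. The class contains all strongly monotone games with Lipschitz gradients, and it does not require concave rewards.

Put $\kappa=L/\mu$ and $\operatorname{err}(a)=\|a-a^*\|$. Until Section 5, our algorithms divide gradients by $L$, so we take $L=1$ and $\mu=1/\kappa$. The *residual* is
$$R(a)=a-\Pi_{\mathcal A}(a+v(a)).$$
Agent $i$ can compute $R_i(a)$ from its own action and gradient.

### 2.2 Loss Patterns and Epochs

In round $n$ the agents play $A^n\in\mathcal A$. Agent $i$ observes $v_i(A^n)$ if $I_i^n=1$, and nothing if $I_i^n=0$. The *loss pattern* $(I_i^n)$ is an arbitrary fixed array. Random patterns independent of the agents' randomness are covered by conditioning.

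**Definition 2.2.** An *epoch* is an interval of rounds in which every agent receives at least one gradient. Let $\operatorname{ep}(n)$ be the largest number of disjoint epochs in $[1,n]$.

An algorithm is *uncoupled* if $A_i^n$ depends only on $\mathcal A_i$, on $n$, on a common random seed and on agent $i$'s past feedback. A *centralized* algorithm may also use the past feedback of all agents and the entire loss pattern. Play converges *geometrically* if $\limsup_n\operatorname{err}(A^n)^{1/n}<1$.

## 3 Algorithm and building blocks

### 3.1 Replaying a Loss-Free Protocol

A *$K$-step protocol* specifies maps $\phi_i^1,\dots,\phi_i^{K+1}$ for each agent, which may depend on that agent's private input. In its loss-free run, agent $i$ plays $x_i^k=\phi_i^k(g_i^1,\dots,g_i^{k-1})$ at step $k$ and receives $g_i^k=v_i(x^k)$. Its output is $\phi_i^{K+1}(g_i^1,\dots,g_i^K)$.

To *replay* the protocol on an interval $J$, each agent keeps a table $\hat g_i^1,\dots,\hat g_i^K$, initially zero. In each round the seed supplies a fresh uniform index $k\in\{1,\dots,K\}$. Agent $i$ plays $\phi_i^k(\hat g_i^1,\dots,\hat g_i^{k-1})$ and, if a gradient arrives, writes it into $\hat g_i^k$. The output is computed from the final table.

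Let $\tau_0=\min J-1$. Let $\tau_k$ be the first time by which every agent has received a gradient in a round that has index $k$ and is later than $\tau_{k-1}$. The replay *succeeds* if $\tau_K\in J$. This event depends only on the indices and the loss pattern.

**Lemma 3.1.** *A successful replay returns the loss-free output. If $J$ contains $Q(K):=4K\lceil K\ln 2N\rceil$ disjoint epochs, the replay succeeds with probability at least $1-e^{-K/2}$.*

*Remark 1.* The slowdown is quadratic, so we can only afford to replay short protocols. Moreover, no agent knows which replays have succeeded.

### 3.2 Selecting and Improving

Let $\operatorname{pull}(x,y,s)$ be the point reached by moving from $x$ toward $y$ through the distance $\min\{s,\|y-x\|\}$.

The protocol $\mathrm{Select}(z,z')$ takes two profiles, of which agent $i$ knows only $z_i$ and $z_i'$. It sets $w=z$ and repeats the following step $N$ times:
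$$\text{play }w,\qquad w_i\leftarrow\operatorname{pull}\big(w_i,\,z_i',\,6\kappa\|R_i(w)\|\big)\quad\text{for all }i.$$
It then outputs $w$.

**Lemma 3.2.** *Let $C_0=(13\kappa)^N$. Without losses, the output of $\mathrm{Select}(z,z')$ has error at most $C_0\min\{\operatorname{err}(z),\operatorname{err}(z')\}$.*

*Remark 2.* An agent with a small residual may still be far from equilibrium. Stability implies, however, that the agents who have not reached a good $z'$ cannot all have small residuals unless they are all close to it.

Given $M$ profiles, Select compares the current result with each further input in turn. This takes $N(M-1)$ steps and loses a factor of at most $C_0^M$.

The protocol Improve uses a closed convex *domain* $X=\prod_iX_i\subset\mathcal A$, an *anchor* $c\in X$ and a *tolerance* $\rho\ge0$. Put $P_i(u)=\operatorname{pull}(\Pi_{X_i}u,c_i,\rho)$. Given $M$ profiles in $X$, Improve runs Select to obtain $x$. It then performs $S=\lceil6\kappa\ln(2C_0^M)\rceil$ extragradient iterations
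$$\text{play }x,\quad y_i\leftarrow P_i\big(x_i+\tfrac12v_i(x)\big),\quad\text{play }y,\quad x_i\leftarrow P_i\big(x_i+\tfrac12v_i(y)\big),$$
and outputs $x$. Its length is $K=N(M-1)+2S$.

**Lemma 3.3.** *If $a^*\in X$, the loss-free output of $\mathrm{Improve}(z^1,\dots,z^M)$ has error at most*
$$\tfrac12\min_j\operatorname{err}(z^j)+9\kappa\sqrt N\rho.$$
*The same holds if each $P_i(u)$ is replaced by any point of $X_i$ within distance $\rho$ of $\Pi_{X_i}u$.*

### 3.3 The Learning Algorithm

Given $\delta\in(0,1]$, put $\Lambda=\lceil2/\delta\rceil$ and $b=\lceil(1536/\delta)^4\rceil$. Let $K$ be the length of Improve with $M=b+1$ inputs, and set
$$B=\lceil4Q(K)/\delta\rceil,\qquad\gamma=\frac1{48B},\qquad\theta=\frac{\gamma}{10\Lambda^6}.$$
A *stage* occupies the rounds $(n,\Lambda^2n]$, where $n$ is a multiple of $B$. All its random choices are independent and come from the seed.

---
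**Algorithm 1:** A stage with domain $X$, anchor $c$ and tolerance $\rho$

1. Cut $(n,\Lambda n]$ into $T=(\Lambda-1)n/B$ blocks of length $B$. Put $z^t=c$ for $t\le0$.
2. For each $t=1,\dots,T$, draw a positive integer $\Delta_t$ with $\mathbb P(\Delta_t\ge d)=d^{-1/2}$. The *parents* of $t$ are $t-1,\dots,t-b$ and $t-\Delta_t$.
3. In block $t$, replay Improve on the profiles $z^u$ of its parents $u$. Call the output $z^t$.
4. Sample $M'=\lceil\ln^2n\rceil$ blocks uniformly. In $(\Lambda n,\Lambda^2n]$, replay Select on their profiles and output the result.

---

Each agent stores only its own coordinates. Whatever the tables contain, all plays and outputs lie in $X$.

Now put $n_s=B\Lambda^{2s}$ and $\rho_s=\exp(-\gamma n_{s-1}/2)$.

---
**Algorithm 2:** Learning with known parameters

1. Play an arbitrary $c^0\in\mathcal A$ through round $n_0$.
2. For $s=0,1,\dots$, run a stage on $(n_s,n_{s+1}]$ with anchor $c^s$, and call its output $c^{s+1}$.
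   - If $s$ is even, use $X=\mathcal A$ and $\rho=\rho_s$.
   - If $s$ is odd, use $X_i=\{a_i\in\mathcal A_i:\|a_i-c_i^s\|\le\sqrt{\rho_{s-1}}\}$ and $\rho=0$.

---

*Remark 3.* Odd stages refine the anchor, and their small domains limit the damage done by failed replays. Even stages repair a bad anchor. If the anchor is already good, nobody moves during an even stage.

## 4 Geometric convergence to Nash equilibrium

We first show that the successful blocks build on one another. We then bound the error of a stage and combine the stages.

### 4.1 Finding a Long Chain

A *chain* is a sequence of blocks in which each is a parent of the next.

**Lemma 4.1.** *Let $\epsilon\in(0,1)$ and $T\ge b\ge(64/\epsilon)^4$, and fix $G\subset\{1,\dots,T\}$. With probability at least $1-320\,\epsilon^{-2}T^{-1/2}$, the set $G$ contains a chain of at least $|G|-\epsilon T$ blocks.*

### 4.2 Bounding the Error of a Stage

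Call a stage *lucky* if its final replay succeeds and some sampled block ends a chain of at least $\delta T/24$ successful blocks. Luck depends only on the seed and the loss pattern.

In the next two lemmas, the constant $C_*$ and the meaning of "large" depend only on $N,\kappa,\delta,D$.

**Lemma 4.2.** *Consider a stage that starts after round $n$, with $n$ large.*

1. *If $\operatorname{ep}(m)\ge\delta m$ for all $m\ge n$, the stage is lucky with probability at least $1-C_*n^{-1/2}$.*
2. *If the stage is lucky and $a^*\in X$, its output has error at most $e^{-\gamma n}+e^{\sqrt n}\rho$.*
3. *If $a^*\in X$, $\rho\ge e^{-\gamma n}$ and $\operatorname{err}(c)\le\rho/4$, every profile played has error at most $\rho$.*

**Lemma 4.3.** *If $s$ is large and stages $s-2,s-1,s$ are lucky, then $\operatorname{err}(A^m)\le e^{-2\theta m}$ in every round $m$ of stage $s$.*

### 4.3 Main Convergence Result

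**Theorem 4.4.** *Let the game be strongly stable, and suppose that $\operatorname{ep}(n)\ge\delta n$ for all large $n$. Then, almost surely, Algorithm 2 satisfies $\operatorname{err}(A^n)\le e^{-2\theta n}$ for all large $n$. The exponent is independent of the dimension, and*
$$\theta=\Omega\!\left(\frac{\delta^{15}}{N^2\kappa^2\ln^3(2N\kappa)}\right).$$

The hypothesis is necessary, even for scalar actions.

**Theorem 4.5.** *For every $N\ge2$ there is a random strongly monotone game on $[0,1/3]^N$, with $\kappa=3$, such that for every loss pattern, every centralized algorithm and every $n$,*
$$\mathbb E\log_2\frac1{|A_1^n-a_1^*|}\le 6+2N(\operatorname{ep}(n)+1)\log_2\frac{16Nn}{\operatorname{ep}(n)+1}.$$
*If $\liminf_n\operatorname{ep}(n)/n=0$, geometric convergence has probability zero.*

Say that a pattern *has frequencies $p$* if $\liminf_n\frac1n\sum_{t\le n}I_i^t\ge p_i$ for every $i$.

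**Corollary 4.6.** *Let $p\in(0,1]^N$ and $\Sigma=\sum_i(1-p_i)$.*

1. *If $\Sigma<1$, Algorithm 2 with $\delta=(1-\Sigma)/2$ converges geometrically, almost surely, on every pattern with frequencies $p$.*
2. *If $\Sigma\ge1$, there is a pattern with limiting frequencies exactly $p$ on which no algorithm guarantees geometric convergence.*
3. *If $\Sigma>1$, there is a pattern with frequencies $p$ on which the bound of Theorem 4.5 is $O(\log^2n)$.*

## 5 Extension: Unknown Parameters

We now drop the knowledge of $\delta,\mu,L$ and $N$. The agents cannot simply enlarge a common guess, because one of them may see a failure that the others never notice. Each agent therefore keeps a private *level*.

Level $k$ uses an integer guess $H_k\ge2$. It is Algorithm 2 with gradients divided by $H_k$, with $\delta=1/H_k$ and $\kappa=H_k^2$, and with $H_k$ in place of $N$. Denote its constants by $B_k,\Lambda_k,\gamma_k,\theta_k$. Let $H_k$ increase fast enough that $\gamma_k\le\theta_{k-1}/3$.

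An agent at level $k$ is *disturbed* in round $n$ if either of the following holds:

- $\|A_i^n-A_i^{n-1}\|>e^{-\theta_kn}$;
- it receives a gradient, and $\|A_i^n-\Pi_{\mathcal A_i}(A_i^n+v_i(A^n))\|>e^{-\theta_kn}$ for the unscaled $v_i$.

Appendix D specifies integer budgets $\beta_k$ that depend only on $H_1,\dots,H_k$.

---
**Algorithm 3:** Learning with unknown parameters, for agent $i$

1. Start at level $k=1$ with an arbitrary action.
2. Repeat the current action until a stage of level $k$ begins. Take this action as the anchor, and follow level $k$ from that stage onward.
3. While at level $k$, count the level-$k$ stages in which a disturbance occurs.
4. At the end of the $\beta_k$-th such stage, increase $k$ by one and return to line 2.

---

**Theorem 5.1.** *For every loss pattern with $N\ge2$ agents, the following are equivalent.*

1. *$\liminf_n\operatorname{ep}(n)/n>0$.*
2. *Algorithm 3 converges geometrically, almost surely, in every strongly stable game.*
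3. *Some centralized algorithm converges geometrically, with positive probability, in every strongly monotone game on $[0,1/3]^N$ with $\kappa=3$.*

*Remark 4.* The agents need not end at the same level. An agent who stays at a lower level is eventually almost motionless and has a tiny residual. This is all that the higher level needs from it. The exponent in statement 2 is random.

**Corollary 5.2.** *Let the losses be stationary, ergodic and independent of the seed, with $\mathbb P(I_i^1=1)>0$ for all $i$. Then Algorithm 3 converges geometrically, almost surely, in every strongly stable game.*

This covers the loss model of [1] and needs no mixing assumption.

## 6 Concluding remarks

We have determined when a geometric rate is possible, but not the best exponent. Theorem 4.4 gives $\delta^{15}$ with very large constants, while Theorem 4.5 leaves room for $\delta\log(1/\delta)$. Our algorithms use exact gradients, require the losses to be independent of the common seed, and carry no regret guarantee against arbitrary opponents. We do not know whether deterministic uncoupled algorithms can reach the threshold $\sum_i(1-p_i)=1$.

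# Appendix

## A Auxiliary results

We use three standard facts about projections.

**Lemma A.1.** *Let $\Pi$ be the projection onto a closed convex set that contains $x$.*

1. *$\langle u-\Pi u,x-\Pi u\rangle\le0$ for all $u$.*
2. *Both $\Pi$ and $\mathrm{id}-\Pi$ are 1-Lipschitz.*
3. *For every $g$, the quantity $\|x-\Pi(x+\eta g)\|$ is nondecreasing in $\eta\ge0$.*

By part 2, the map $(a,g)\mapsto a-\Pi(a+g)$ is 1-Lipschitz in each argument. Hence $R$ is $(1+L)$-Lipschitz. The first-order conditions at $a^*$ give $R(a^*)=0$.

If $\Pi$ projects onto the ball of radius $s$ about zero, then $\operatorname{pull}(x,y,s)=y+(\mathrm{id}-\Pi)(x-y)$. Thus pull is 1-Lipschitz in $x$. By its definition it is also 1-Lipschitz in $s$.

## B Algorithm and building blocks

**Proof of Lemma 3.1.** Suppose that after time $\tau_{k-1}$ the first $k-1$ entries of every table always have their loss-free values. Then each later round with index $k$ plays $x^k$, so each later write to entry $k$ is correct. By time $\tau_k$ every agent has made such a write. Induction on $k$ proves the first claim.

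For the second, split $J$ into $4K$ intervals, each containing at least $h=\lceil K\ln2N\rceil$ disjoint epochs. Each agent receives at least $h$ gradients in each interval. Conditionally on the past, the first $\tau_k$ still pending at the start of an interval occurs within it with probability at least $1-N(1-1/K)^h\ge1/2$. By Hoeffding's inequality, the failure probability is at most
$$\mathbb P\big(\mathrm{Bin}(4K,\tfrac12)<K\big)\le e^{-K/2}.\qquad\square$$

**Proof of Lemma 3.2.** One step moves $w$ by at most $6\kappa\|R(w)\|\le12\kappa\operatorname{err}(w)$. So the output has error at most $(13\kappa)^N\operatorname{err}(z)$.

Now put $e'=\operatorname{err}(z')$. If a new agent reaches $z_i'$ in every step, the output is $z'$. Otherwise, consider a step in which no agent of $U=\{i:w_i\ne z_i'\}$ does so. At that step,
$$\sigma:=\|R_U(w)\|\le\frac{\|w-z'\|}{6\kappa}.$$
Define $y\in\mathcal A$ by $y_i=w_i-R_i(w)$ for $i\in U$ and $y_i=a_i^*$ for $i\notin U$. Then $\|y-w\|\le\sigma+e'$. Lemma A.1(1) gives
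$$\langle v(w),a^*-y\rangle=\langle v_U(w),a_U^*-y_U\rangle\le\langle y_U-w_U,a_U^*-y_U\rangle\le\sigma\operatorname{err}(y).$$
By (2.1) and the Lipschitz bound,
$$\kappa^{-1}\operatorname{err}(y)^2\le\langle v(y),a^*-y\rangle\le(2\sigma+e')\operatorname{err}(y).$$
It follows that
$$\|w-z'\|\le(\sigma+e')+\kappa(2\sigma+e')+e'\le3\kappa\sigma+3\kappa e'\le\tfrac12\|w-z'\|+3\kappa e'.$$
Thus $\|w-z'\|\le6\kappa e'$. No step increases this distance, so the output has error at most $7\kappa e'\le C_0e'$. $\square$

**Proof of Lemma 3.3.** First consider an exact iteration, $y=\Pi_X(x+v(x)/2)$ and $x^+=\Pi_X(x+v(y)/2)$. Lemma A.1(1) gives
$$\begin{aligned}\operatorname{err}(x^+)^2&\le\operatorname{err}(x)^2-\|x-x^+\|^2+\langle v(y),x^+-a^*\rangle\\&=\operatorname{err}(x)^2-\|x-y\|^2-\|y-x^+\|^2+\langle v(y),y-a^*\rangle+2\langle x+\tfrac12v(y)-y,\,x^+-y\rangle.\end{aligned}$$
By the same lemma, the last term is at most
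$$\langle v(y)-v(x),x^+-y\rangle\le\tfrac14\|x-y\|^2+\|x^+-y\|^2.$$
Using (2.1), we obtain
$$\operatorname{err}(x^+)^2\le\operatorname{err}(x)^2-\tfrac34\|x-y\|^2-\kappa^{-1}\operatorname{err}(y)^2\le\Big(1-\frac3{8\kappa}\Big)\operatorname{err}(x)^2.$$
So an exact iteration multiplies the error by at most $1-1/(6\kappa)$.

Perturbing each agent's two projections by at most $\rho$ changes $x^+$ by at most $\frac32\sqrt N\rho$. After $S$ iterations the error is therefore at most $e^{-S/(6\kappa)}\operatorname{err}(x)+9\kappa\sqrt N\rho$. Lemma 3.2 and the choice of $S$ complete the proof. $\square$

## C Geometric convergence to Nash equilibrium

**Proof of Lemma 4.1.** Choose $T'=b2^j\in[T,2T)$, and halve $\{1,\dots,T'\}$ repeatedly down to intervals of length $b$. Working upward, we build a chain inside $G\cap J$ for each of these intervals $J$. We reveal the variables $\Delta_t$ only as needed. If $|J|=b$, all of $G\cap J$ is a chain.

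Let $|J|=\ell>b$, let $P$ and $P'$ be the chains of its left and right halves, and put $w=\lceil\ell^{3/4}\rceil$. If $|P|<w$, keep only $P'$.

Otherwise, scan $P'$ in increasing order, skipping the blocks whose $\Delta_t$ is already revealed. For each other block, reveal $\Delta_t$ and test whether $t-\Delta_t$ is among the last $w$ elements of $P$. At the first success, join the part of $P$ up to $t-\Delta_t$ to the part of $P'$ from $t$ onward. If no test succeeds, keep only $P$.

Let $F_J$ be the number of failed tests. This merge discards at most $w-1$ blocks of $P$, the $F_J$ failures, and the skipped blocks. A skipped block must have been the success of an earlier merge. Each merge has at most one success, and a block is discarded at most once. Hence the total number of discarded blocks is at most
$$W=\sum_J\big(\lceil|J|^{3/4}\rceil+F_J\big),$$
where the sum runs over the merges.

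For $1\le d<\ell$ we have $\mathbb P(\Delta_t=d)\ge\frac12(d+1)^{-3/2}\ge\frac12\ell^{-3/2}$. Each test therefore succeeds with conditional probability at least $\frac12\ell^{-3/4}$. Given the earlier merges, $F_J$ has mean at most $2\ell^{3/4}-1$ and second moment at most $8\ell^{3/2}$.

The conditional means of the terms of $W$ sum to at most
$$\sum_{\ell=2b,4b,\dots,T'}\frac{T'}\ell\cdot3\ell^{3/4}\le32\,Tb^{-1/4}\le\epsilon T/2.$$
The centered terms are martingale differences. Their total variance is at most $\sum_\ell8T'\ell^{1/2}\le80\,T^{3/2}$. Chebyshev's inequality gives $\mathbb P(W>\epsilon T)\le320\,\epsilon^{-2}T^{-1/2}$. $\square$

**Proof of Lemma 4.2.** *Part 1.* At most $n$ disjoint epochs meet $[1,n]$. So $(n,\Lambda n]$ contains at least $\delta\Lambda n-n\ge\delta BT/2$ disjoint epochs.

Call a block *rich* if it contains $Q(K)$ disjoint epochs. At most $B$ of our epochs end in any one block, and at most $Q(K)\le\delta B/4$ end in a block that is not rich. Hence at least $\delta T/4$ blocks are rich.

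By Lemma 3.1, the rich blocks succeed independently, each with probability at least $3/4$. The set $G$ of successful blocks therefore has size at least $\delta T/8$, except with probability $e^{-\delta T/32}$.

The set $G$ is independent of the $\Delta_t$. Lemma 4.1 with $\epsilon=\delta/24$ gives a chain of at least $\delta T/12$ blocks in $G$, except with probability $O(T^{-1/2})$. The sample misses the second half of this chain with probability at most $e^{-\delta M'/24}$.

Finally, $(\Lambda n,\Lambda^2n]$ contains at least $\delta\Lambda^2n-\Lambda n\ge n$ disjoint epochs. The final protocol has length $K'=N(M'-1)$, and $Q(K')\le n$ for large $n$. Its replay thus fails with probability at most $e^{-K'/2}$. All four failure probabilities are $O(n^{-1/2})$.

*Part 2.* By Lemmas 3.1 and 3.3, the $j$-th block of a chain in $G$ has error at most $2^{-j}D+18\kappa\sqrt N\rho$. Since $\Lambda-1\ge1/\delta$, we have $\delta T/24\ge2\gamma n$. By Lemma 3.2, the output has error at most
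$$C_0^{M'}\big(4^{-\gamma n}D+18\kappa\sqrt N\rho\big).\tag{C.1}$$
As $C_0^{M'}=e^{O(\ln^2n)}$, this is at most $\frac12e^{-\gamma n}+e^{\sqrt n}\rho$ for large $n$.

*Part 3.* We have $a_i^*=\Pi_{X_i}(a_i^*+v_i(a^*)/2)$. For every $a$ with $\operatorname{err}(a)\le\rho$, it follows that
$$\|\Pi_{X_i}(c_i+\tfrac12v_i(a))-c_i\|\le2\operatorname{err}(c)+\tfrac12\operatorname{err}(a)\le\rho.\tag{C.2}$$
Hence $P_i(c_i+g/2)=c_i$ whenever $g$ is zero or is such a gradient $v_i(a)$. Also, Select does not move an agent whose inputs all equal $c_i$. By induction on the rounds, every agent plays and outputs $c_i$ throughout the stage. $\square$

**Proof of Lemma 4.3.** Let $s$ be odd. Stage $s-1$ has domain $\mathcal A$, so Lemma 4.2(2) gives
$$\operatorname{err}(c^s)\le e^{-\gamma n_{s-1}}+e^{\sqrt{n_{s-1}}}\rho_{s-1}\le\sqrt{\rho_{s-1}}.$$
The domain of stage $s$ therefore contains $a^*$. Every round $m$ of this stage satisfies $m\le\Lambda^6n_{s-2}$, and so
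$$\operatorname{err}(A^m)\le2\sqrt{N\rho_{s-1}}\le2\sqrt N\,e^{-\gamma m/(4\Lambda^6)}\le e^{-2\theta m}.$$

Let $s$ be even. The preceding argument shows that the domain of stage $s-1$ contains $a^*$. Its tolerance is zero, so
$$\operatorname{err}(c^s)\le e^{-\gamma n_{s-1}}=\rho_s^2\le\rho_s/4.$$
Lemma 4.2(3) now gives $\operatorname{err}(A^m)\le\rho_s\le e^{-\gamma m/(2\Lambda^4)}\le e^{-2\theta m}$. $\square$

**Proof of Theorem 4.4.** We have $\sum_sn_s^{-1/2}<\infty$. By Lemma 4.2(1) and the Borel–Cantelli lemma, almost surely all but finitely many stages are lucky. Lemma 4.3 gives the rate. The estimate for $\theta$ follows from $K=O(\delta^{-4}N\kappa\ln2\kappa)$ and $B=O(\delta^{-1}K^2\ln2N)$. $\square$

**Proof of Theorem 4.5.** *The game.* For an infinite binary word $\omega$, let $\omega|_k$ be its prefix of length $k$, and put $\psi(\omega)=\sum_{k\ge1}\omega_k4^{-k}$. Let $\operatorname{cp}(\omega,\omega')$ be the length of the longest common prefix of two words. If this length is $m$, then
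$$\tfrac23\,4^{-m-1}\le|\psi(\omega)-\psi(\omega')|\le\tfrac43\,4^{-m-1}.\tag{C.3}$$

For each agent $i$ and each finite binary word $u$, draw an independent fair bit $\xi_i(u)$. On the range of $\psi$, define
$$f_i(\psi(\omega))=\psi\big(\xi_i(\omega|_0),\xi_i(\omega|_1),\dots\big).$$
This operation lengthens common prefixes by at least one, so $f_i$ is $\frac12$-Lipschitz by (C.3). Extend it linearly across the gaps to $[0,1/3]$.

With indices modulo $N$, let $r_i(a)=-\frac12(a_i-f_i(a_{i-1}))^2$. Then $v_i(a)=f_i(a_{i-1})-a_i$, so the game is strongly monotone with $\mu=\frac12$ and $L=\frac32$. Its equilibrium is $a_i^*=\psi(\omega^i)$, where the words $\omega^i$ are determined by
$$\omega^i_{k+1}=\xi_i(\omega^{i-1}|_k),\qquad k\ge0.$$

*What feedback reveals.* Associate with the pair $(i,t)$ the two words whose images are nearest to $A^t_{i-1}$ from the left and from the right. They may coincide. If $I_i^t=1$, reveal $\xi_i(u)$ for all prefixes $u$ of these words. The revealed bits determine $v_i(A^t)$.

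Let $\mathcal F_t$ be generated by the seed and the bits revealed through round $t$. The positions revealed in round $t$ are $\mathcal F_{t-1}$-measurable. By induction, the unrevealed bits are independent and fair given $\mathcal F_t$.

Let $h_i(t)$ be the least $k$ for which $\xi_i(\omega^{i-1}|_k)$ is unrevealed after round $t$. Thus $h_i(0)=0$. We claim that, if $h_i(t)$ is almost surely finite, every $\mathcal F_t$-measurable word $\nu$ satisfies
$$\mathbb P\big(\operatorname{cp}(\nu,\omega^i)\ge h_i(t)+g\big)\le2^{-g},\qquad g=0,1,\dots\tag{C.4}$$

To see this, condition on $\mathcal F_t$ and expose all bits in order of the length of $u$. Once the lengths below $k$ are exposed, we know $\omega^{i-1}|_k$ and whether $h_i(t)\le k$. If $h_i(t)\le k$, then $\xi_i(\omega^{i-1}|_k)$ is unrevealed, because the revealed positions are closed under taking prefixes. So $\omega^i_{k+1}$ is a fresh fair bit. This proves (C.4).

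Let $Y_{i,t}$ be the largest value of $(\operatorname{cp}(\nu,\omega^{i-1})-h_{i-1}(t-1))_+$ over the two words $\nu$ associated with $(i,t)$. Then $\mathbb P(Y_{i,t}\ge g)\le2^{1-g}$, and
$$h_i(t)\le\max\{h_i(t-1),\ h_{i-1}(t-1)+1+Y_{i,t}\}.\tag{C.5}$$
By induction, all $h_i(t)$ are almost surely finite. They are nondecreasing in $t$, and $h_i(t)=h_i(t-1)$ when $I_i^t=0$.

*Progress in one epoch.* Put $h(t)=\max_ih_i(t)$. Cut $[1,n]$ greedily into shortest epochs and possibly a remainder. This gives $m\le\operatorname{ep}(n)+1$ pieces.

In a piece $J=(t_0,t_1]$, some agent $j$ receives nothing before round $t_1$. Hence $h_j(t_1-1)\le h(t_0)$. Let $Y$ be the maximum of $Y_{i,t}$ over all $i$ and all $t\in J$. Applying (C.5) around the cycle gives
$$h_{j+r}(t_1)\le h(t_0)+r(1+Y),\qquad r=1,\dots,N.$$
A union bound gives $\mathbb EY\le\log_2(2N|J|)+2$. So $\mathbb E[h(t_1)-h(t_0)]\le N\log_2(16N|J|)$. Summing over the pieces and using concavity,
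$$\mathbb Eh(n)\le Nm\log_2(16Nn/m).$$
The right side increases with $m$ on $[1,2n]$, so we may replace $m$ by $\operatorname{ep}(n)+1$.

*The error.* Let $\psi(\nu)$ be a point of the range of $\psi$ nearest to $A_1^n$. By (C.3),
$$|A_1^n-a_1^*|\ge\tfrac12|\psi(\nu)-a_1^*|\ge\tfrac1{12}\,4^{-\operatorname{cp}(\nu,\omega^1)}.$$
By (C.4), $\mathbb E\operatorname{cp}(\nu,\omega^1)\le\mathbb Eh(n)+1$. This proves the stated bound.

If $\liminf\operatorname{ep}(n)/n=0$, the bound is $o(n)$ along a subsequence. The logarithms are nonnegative, so Fatou's lemma gives $\liminf_n\frac1n\log_2(1/|A_1^n-a_1^*|)=0$ almost surely. $\square$

**Proof of Corollary 4.6.** If $\Sigma<1$, at least $(1-\Sigma-o(1))n$ of the first $n$ rounds have no loss. Each such round is an epoch, so Theorem 4.4 applies.

For the other parts, take $q_i\in[0,1]$ with $\sum_iq_i\ge1$, and divide time into periods of lengths $\ell_1,\ell_2,\dots$. View period $k$ as a cycle, and place arcs of lengths $\lceil q_i\ell_k\rceil$ on it end to end. These arcs cover the period. Let agent $i$ lose its feedback exactly on arc $i$.

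Each period is then covered by at most $2N$ intervals, none of which contains an epoch. Among disjoint epochs, at most one can start in each interval. So $\operatorname{ep}(n)$ is at most $2N$ times the number of periods that meet $[1,n]$.

For part 2, take $q_i=1-p_i$ and $\ell_k=k$. The frequencies converge to $p$, and $\operatorname{ep}(n)=O(\sqrt n)$.

For part 3, take $q_i=(1-p_i)/\Sigma$ and $\ell_k=\lceil\Sigma^k\rceil$. The ratio of the end times of consecutive periods tends to $\Sigma$. Agent $i$'s upper loss frequency is therefore at most $q_i\Sigma=1-p_i$, while $\operatorname{ep}(n)=O(\log n)$.

Theorem 4.5 gives both claims. $\square$

## D Extension: unknown parameters

The upper-bound proofs use $N$ and $D$ only as upper bounds, so they apply to every sufficiently high level. We must also allow for agents who are at lower levels.

Consider a stage that starts after round $n$, and put $\varepsilon=e^{-2\gamma n}$. Call agent $i$ a *bystander* if, instead of following Algorithm 1, it behaves in any way that satisfies two conditions:

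- It stays within distance $\varepsilon$ of $c_i:=A_i^n$.
- It has $\|R_i(A^m)\|\le\varepsilon$ in every round $m$ of the stage with $I_i^m=1$.

For a bystander, set $X_i=\mathcal A_i$ and $z_i^t=c_i$ for all $t$, and let its output from the stage be its last action. The other agents are *participants*. Success and luck are still defined using all agents.

**Lemma D.1.** *Lemmas 4.2 and 4.3 remain true, with larger thresholds depending on the same parameters, if a fixed set of agents are bystanders in the stages concerned.*

*Proof.* Lemma 4.2(1) does not involve the actions.

For Lemma 4.2(3), note that as long as the participants play their anchors, each profile has error at most $\rho/4+\sqrt N\varepsilon\le\rho$. The induction based on (C.2) is therefore unchanged.

For Lemma 4.2(2), consider a successful replay of a protocol of length $K$, either in a block or in the final interval. Let $x^1,\dots,x^K$ be the plays of the *ideal run*, in which nothing is lost and every bystander stays at $c_i$. Let $x^{K+1}$ be the output of that run.

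By Appendix A, one step of either protocol multiplies the largest discrepancy among an agent's iterates and table entries by at most $13\kappa$. Hence, for fixed inputs, each map $\phi_i^k$ is $(13\kappa)^K$-Lipschitz with respect to the largest change in a table entry.

Let $\epsilon_k$ be the largest distance from $x^k$ to a profile played with index $k$ after time $\tau_{k-1}$. Let $\epsilon_{K+1}$ be the distance between the actual and ideal outputs. After time $\tau_j$, entry $j$ of each participant's table is within $\epsilon_j$ of its ideal value. With $\Gamma=\sqrt N(13\kappa)^K$, this gives
$$\epsilon_k\le\Gamma\max\{\varepsilon,\epsilon_1,\dots,\epsilon_{k-1}\},\qquad\text{and so}\qquad\epsilon_k\le\varepsilon':=\Gamma^{K+1}\varepsilon.$$
For each $k\le K$, every bystander receives a gradient in one of the rounds that define $\epsilon_k$. Since $R$ is 2-Lipschitz, $\|R_i(x^k)\|\le3\varepsilon'$ for every bystander $i$.

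During Select, staying at $c_i$ is exactly what the protocol prescribes for a bystander, since all its inputs equal $c_i$. During an extragradient step, staying at $c_i$ differs from the exact projection by at most $3\varepsilon'$, by Lemma A.1(3). So the ideal run obeys Lemma 3.2, and it obeys Lemma 3.3 with $\rho+3\varepsilon'$ in place of $\rho$. The actual output is within $\varepsilon'$ of the ideal one.

Every protocol in the stage has length $O(\ln^2n)$. The bound (C.1) therefore increases by at most $e^{O(\ln^4n)}e^{-2\gamma n}$, which is below $\frac12e^{-\gamma n}$ for large $n$. This proves Lemma 4.2(2).

The proof of Lemma 4.3 uses only Lemma 4.2 and the bound $\|A_i^m-c_i^s\|\le\sqrt{\rho_{s-1}}$ in odd stages. Bystanders satisfy this bound as well. $\square$

**The budgets.** Take the parameters and stage times $n_s$ of level $k$, with $D=H_k$. Choose $s_k$ so large that:

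(a) all stages $s\ge s_k$ are beyond the thresholds of Lemma D.1;

(b) $\sum_{s\ge s_k}C_*n_s^{-1/2}\le2^{-k}$;

(c) if $k\ge2$, then $\theta_{k-1}^{-1}e^{-\theta_{k-1}n}\le e^{-2\gamma_kn}$ for all $n\ge n_{s_k}$;

(d) $(1+H_k)e^{-2\theta_k(n-1)}\le e^{-\theta_kn}$ for all $n\ge n_{s_k}$.

Condition (c) can be met because $\gamma_k\le\theta_{k-1}/3$. Now define
$$\beta_k=s_k+4+8H_k\sum_{j<k}\beta_j.$$

**Proof of Theorem 5.1.** Statement 2 implies statement 3. Statement 3 implies statement 1, by Theorem 4.5 and Fubini's theorem. It remains to derive statement 2 from statement 1.

Take $k\ge2$ so large that $H_k\ge\max\{N,D,L,1/\mu\}$ and $\operatorname{ep}(n)\ge n/H_k$ for all $n\ge B_k$. By (b), with probability at least $1-2^{-k}$ all level-$k$ stages $s\ge s_k$ are lucky. We show that on this event no agent passes level $k$.

Suppose otherwise, and consider the level-$k$ stages up to the first such departure. Call one of them *clean* if it meets no lower-level stage that some agent counts toward its budget. There are at most $N\sum_{j<k}\beta_j$ counted lower-level stages. Each meets at most two level-$k$ stages, since $\Lambda_j\le\Lambda_k$. So at most $2N\sum_{j<k}\beta_j$ level-$k$ stages are not clean.

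During a clean stage $s\ge s_k$, no agent below level $k$ is disturbed or changes level. The agents at level $k$ therefore follow the stage from its start. The constants $\theta_j$ decrease with $j$, so each other agent moves through a total distance of at most
$$\sum_{m>n_s}e^{-\theta_{k-1}m}\le\theta_{k-1}^{-1}e^{-\theta_{k-1}n_s}\le e^{-2\gamma_kn_s}.$$
Its observed residuals obey the same bound, and dividing the gradient by $H_k$ cannot increase them, by Lemma A.1(3). It is therefore a bystander.

Now suppose that $s\ge s_k+3$ and that stages $s-3,\dots,s$ are clean. Lemma D.1 gives $\operatorname{err}(A^m)\le e^{-2\theta_km}$ throughout stages $s-1$ and $s$. The unscaled residual is at most $(1+H_k)\operatorname{err}(A^m)$. By (d), no agent at level $k$ is disturbed in stage $s$.

An agent at level $k$ thus counts at most
$$s_k+3+8N\sum_{j<k}\beta_j<\beta_k$$
stages. This contradicts its departure.

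Since $k$ can be arbitrarily large, almost surely every agent settles at some level. It is then disturbed only finitely often. If $k^*$ is the highest final level, we have
$$\|A^n-A^{n-1}\|\le\sqrt N\,e^{-\theta_{k^*}n}\qquad\text{for all large }n.$$
So $A^n$ converges geometrically to some $a^\infty\in\mathcal A$.

Every agent receives infinitely many gradients, and its observed residuals tend to zero. By continuity, $a^\infty=\Pi_{\mathcal A}(a^\infty+v(a^\infty))$. Lemma A.1(1) gives $\langle v(a^\infty),a^*-a^\infty\rangle\le0$, and (2.1) forces $a^\infty=a^*$. $\square$

**Proof of Corollary 5.2.** By the ergodic theorem, every agent almost surely receives a gradient at some time. So for some $\ell$, the interval $[1,\ell]$ is an epoch with probability $\pi>0$. By the ergodic theorem again, the starting points of epochs of length $\ell$ have density $\pi$ almost surely. Choosing disjoint ones greedily gives $\liminf_n\operatorname{ep}(n)/n\ge\pi/\ell$. Condition on the pattern and apply Theorem 5.1. $\square$
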